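\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}

\title[Piecewise deterministic games with a steered flow]{Markov saddle points in risk-sensitive finite-horizon piecewise deterministic games with a flow steered by one player at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-person zero-sum games for piecewise deterministic Markov processes with the risk-sensitive finite-horizon criterion when the motion between jumps is itself controlled. The state consists of a mode in a Borel space and a position in $\R^d$. Both players control the jump and cost rates, which may be unbounded, and in each mode one of them also steers the position. We assume a locally Lipschitz drift of linear growth, one Lyapunov condition with logarithmic upper bounds on the costs, and continuity and compactness conditions. We prove that the Shapley equation has a unique solution in a weighted class, that the game has a value, and that there is an exact saddle-point equilibrium in Borel Markov strategies. The value need not be differentiable. The case $d=0$ contains the known theorem for an uncontrolled flow. An example shows that optimal Markov strategies can fail to exist when both players steer at once.
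\end{abstract}

\maketitle

\section{INTRODUCTION}
This paper concerns zero-sum piecewise deterministic Markov games (PDMGs) with the risk-sensitive finite-horizon criterion, in which the players act on the deterministic motion as well as on the jumps. The state is a pair consisting of a mode and a position. The mode determines which of the two players steers the position, so this role may change hands at a jump. We aim to characterize the value by a Shapley equation and to find an exact saddle-point equilibrium in Markov strategies.

A piecewise deterministic process follows a flow that is interrupted by random jumps; see Davis \cite{D}. In production, storage and fluid models, the speed of the flow is often the main decision variable. Much of the theory of PDMGs nevertheless takes the flow as given. This is so in the discounted risk-neutral games of Costa and Dufour \cite{CD}, who also allow jumps from a boundary, and of Huang, Lian and Guo \cite{HLG2}. For risk-neutral pure jump games on a finite horizon, see Guo and Zhang \cite{GZ1}.

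The risk-sensitive criterion evaluates the exponential of the accumulated cost. For a single controller and a given flow it is treated in \cite{GZ2}, \cite{HLG1}. Zero-sum pure jump games with this criterion on a finite horizon were solved by Wei \cite{W} for bounded costs, and by Zhang, Guo and Xia \cite{ZGX} for unbounded costs on Borel spaces. The closest work is that of Golui \cite[Theorem 4.2]{G}. For an uncontrolled invertible flow, and using two Lyapunov functions, that theorem gives a unique solution of the Shapley equation, the value, and a Markov saddle point. Such a flow can be removed by a time-dependent change of coordinates, as we note in Section 3. A controlled flow cannot.

A controlled flow causes a new difficulty. The equilibria of \cite{G}, \cite{ZGX} are found by solving, at each state, the local game that appears in the Shapley equation. That local game now involves the gradient of the value, which need not exist. Defining a strategy almost everywhere does not help, because every trajectory is a null set in space-time and the opponent may steer along the exceptional set. The theory of differential games gives values in nonanticipative strategies, also in the presence of jumps \cite{BHL}, and feedbacks that are applied along fine time partitions \cite{KS}, \cite{CLS}. These results allow both players to steer, but they do not give exactly optimal Markov strategies applied in continuous time.

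Our main result is Theorem \ref{main}. It assumes compact action sets that do not depend on the position, a locally Lipschitz drift of linear growth controlled by one player in each mode, a Lyapunov condition (Assumption \ref{A1}), and continuity in the position and the actions (Assumption \ref{A2}). Dependence on time and mode is merely measurable. Under these conditions, and in every dimension $d$, the Shapley equation has a unique solution in a weighted class, and one pair of Borel Markov strategies is a saddle point from every initial time and state. For $d=0$ we recover the theorem of \cite{G}, and its second Lyapunov function is not needed for the value or the saddle point. Remark \ref{sharp} shows that the restriction to one steering player cannot be dropped. We know of no earlier general existence theorem for exact Markov saddle points in this setting.

The main step is the construction of an optimal strategy for the player who does not steer. We first obtain continuous feedbacks that are nearly optimal on every time interval (Proposition \ref{approx}). This combines the inf-convolution device of \cite{CLS} with an averaging over small shifts, in the spirit of \cite{Kr2}. We then choose such feedbacks on widely separated scales and take a pointwise cluster point of their Ces\`aro means (Proposition \ref{exact}). The comparison with martingale differences is the idea behind Koml\'os' theorem \cite{Ko}; here a single sequence has to work for all trajectories of the opponent at once. For the steering player we use Krylov's selection method \cite{Kr1}. The passage from bounded to unbounded rates follows the general plan of \cite{ZGX}, \cite{G}, with a comparison estimate in place of monotone convergence.

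Section 2 sets up the game. Section 3 proves non-explosion and a verification theorem. Section 4 solves the Shapley equation, constructs the equilibrium, and discusses the hypotheses.

\section{The game model}
Fix a horizon $T>0$, a risk-sensitivity coefficient $\lambda>0$ and an integer $d\ge0$, with $\R^0=\{0\}$. We write $P(E)$ for the probability measures on $E$ with the weak topology. When a probability measure is written in place of an action, we integrate with respect to it. The model is
\[
\mathbb M:=\{S,\,S_1,\,S_2,\,\phi,\,A,\,B,\,(A(t,x),B(t,x)),\,f,\,q,\,c,\,g\},
\]
with the following components.
\begin{itemize}
\item $S$ is a Borel space of \emph{modes}. The state space is $Y:=S\times\R^d$. In a state $y=(x,z)$ we call $z$ the \emph{position}.
\item $\phi:S\times\R\to S$ is a Borel flow: $\phi(x,0)=x$ and $\phi(x,s+t)=\phi(\phi(x,s),t)$. The space $S$ is the disjoint union of two $\phi$-invariant Borel sets $S_1,S_2$, one of which may be empty. Player $i$ \emph{steers} while the mode is in $S_i$.
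\item $A,B$ are Borel spaces. The admissible action sets $A(t,x)\subset A$ and $B(t,x)\subset B$ are nonempty and compact, and have Borel graphs. Let $K$ be the set of $(t,x,z,a,b)$ with $t\in[0,T]$, $a\in A(t,x)$ and $b\in B(t,x)$.
\item The drift $f:K\to\R^d$ is Borel. It does not depend on $b$ when $x\in S_1$, and does not depend on $a$ when $x\in S_2$; we omit the idle argument when convenient. For some Borel $\kappa:S\to[1,\infty)$,
\[
|f(t,x,z,a,b)|\le\kappa(\phi(x,T-t))\,(1+|z|).
\]
For each $x$ and $R$, the maps $z\mapsto f(t,\phi(x,t),z,a,b)$ are Lipschitz on $\{|z|\le R\}$, uniformly in $(t,a,b)$.
\item The jump kernel $q(dy'|t,y,a,b)$ is a finite nonnegative Borel kernel on $Y$ given $K$. Its total mass is denoted by $\bar q(t,y,a,b)$.
\item The cost rate $c:K\to\R$ and the terminal cost $g:Y\to\R$ are Borel. Player 1 maximizes and player 2 minimizes.
\end{itemize}

The game starts from $(T_0,Y_0)=(s,y)\in[0,T]\times Y$. The history at the $n$th jump is
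\[
\eta_n=(T_0,Y_0,\zeta_0,T_1,Y_1,\dots,\zeta_{n-1},T_n,Y_n).
\]
Here $T_k$ is the $k$th jump time, $Y_k=(X_k,Z_k)$ is the state just after it, and $\zeta_k$ is the path of the position between $T_k$ and $T_{k+1}$. A path on a subinterval is extended by constants to an element of $C([0,T];\R^d)$.

\begin{definition}
A \emph{strategy} of player 1 is a sequence of Borel stochastic kernels $\pi^1_n(da|\eta_n,\zeta,t)$, where $T_n<t\le T$ and $\zeta\in C([0,T];\R^d)$. The $n$th kernel is concentrated on $A(t,\phi(X_n,t-T_n))$ and does not depend on $\zeta$ when $X_n\in S_1$. Strategies of player 2 are defined in the same way with $B$ and $S_2$. The two sets of strategies are $\Pi^1$ and $\Pi^2$.
\end{definition}

The argument $\zeta$ is the path of the position observed since the last jump. Fix $(\pi^1,\pi^2)$ and a history $\eta_n$, say with $X_n\in S_2$. For $T_n\le t\le T$ put $x_t=\phi(X_n,t-T_n)$, let $\nu_t=\pi^2_n(\cdot|\eta_n,t)$, and let $z_t$ be the unique absolutely continuous solution of
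\begin{equation}\label{ode}
\dot z_t=f(t,x_t,z_t,\nu_t)
\end{equation}
with $z_{T_n}=Z_n$. Put $y_t=(x_t,z_t)$ and $\mu_t=\pi^1_n(\cdot|\eta_n,z|_{[T_n,t]},t)$. If $X_n\in S_1$, the roles are interchanged. We call $(y_t,\mu_t,\nu_t)$ the \emph{motion generated by} $\eta_n$. The conditional law of $(T_{n+1},Y_{n+1})$ on $(T_n,T)\times Y$ is
\begin{equation}\label{law}
\exp\Big(-\int_{T_n}^t\bar q(r,y_r,\mu_r,\nu_r)\,dr\Big)\,q(dy'|t,y_t,\mu_t,\nu_t)\,dt .
\end{equation}
With the remaining probability there is no further jump, and all later jump times equal $\infty$. The Ionescu Tulcea theorem gives a probability measure with expectation $E^{\pi^1,\pi^2}_{s,y}$. Between $T_n$ and $T_{n+1}$ the state is $\xi_t=y_t$ and the controls are $\mu_t,\nu_t$.

\begin{definition}
A strategy of player $i$ is \emph{Markov} if there is a Borel stochastic kernel $\hat\pi^i(\cdot|t,y)$ with the following property. For every initial pair and every strategy of the opponent, the control of player $i$ equals $\hat\pi^i(\cdot|t,\xi_t)$ whenever $T_n<t<T_{n+1}$ and $t\le T$.
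\end{definition}

Under Assumption \ref{A1} below there are almost surely finitely many jumps. The criterion is $\mathscr J^{\pi^1,\pi^2}:=\lambda^{-1}\ln J^{\pi^1,\pi^2}$, where
\[
J^{\pi^1,\pi^2}(s,y):=E^{\pi^1,\pi^2}_{s,y}\Big[\exp\Big(\lambda\int_s^Tc(t,\xi_t,\mu_t,\nu_t)\,dt+\lambda g(\xi_T)\Big)\Big].
\]

\begin{definition}
The game has a \emph{value} if $\sup_{\Pi^1}\inf_{\Pi^2}\mathscr J=\inf_{\Pi^2}\sup_{\Pi^1}\mathscr J$ on $[0,T]\times Y$. A pair $(\pi^{*1},\pi^{*2})$ is a \emph{saddle-point equilibrium} if
\[
\mathscr J^{\pi^1,\pi^{*2}}\le\mathscr J^{\pi^{*1},\pi^{*2}}\le\mathscr J^{\pi^{*1},\pi^2}\quad\text{on }[0,T]\times Y
\]
for all $\pi^1\in\Pi^1$ and $\pi^2\in\Pi^2$.
\end{definition}

\begin{remark}
\begin{enumerate}[(i)]
\item The steering player loses no information by ignoring $\zeta$, since this path is determined by $\eta_n$ and that player's own control. For $d=0$ our strategies are the admissible feedback strategies of \cite{G}.
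\item A differential equation with a Borel feedback may have several solutions. A Markov strategy of the steering player therefore specifies both the kernel and the solution to be followed. We make no claim about the other solutions.
\item As in \cite{G}, there are no forced jumps from a boundary.
\end{enumerate}
\end{remark}

\section{Preliminaries}
The following condition controls the unbounded rates and is in force from now on. It bounds the growth of the costs only from above.

\begin{assumption}\label{A1}
There are a Borel function $V:Y\to[1,\infty)$, continuously differentiable in $z$, and constants $\rho,M,\gamma\ge0$ and $\beta>0$ with $\beta+\gamma T<1$, such that $V_t(x,z):=V(\phi(x,T-t),z)$ satisfies the following on $K$.
\begin{enumerate}[(i)]
\item $\nabla_zV_t(y)\cdot f(t,y,a,b)+\int_Y[V_t(y')-V_t(y)]\,q(dy'|t,y,a,b)\le\rho V_t(y)$.
\item $\lambda c(t,y,a,b)\le M+\gamma\ln V_t(y)$ and $\lambda g(y)\le M+\beta\ln V(y)$.
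\item For each $n$, the functions $\bar q$ and $|c|$ are bounded on $\{(t,y,a,b)\in K:V_t(y)\le n\}$.
\end{enumerate}
\end{assumption}

Let $\BB$ be the set of Borel functions $u$ on $[0,T]\times Y$ such that $(t,z)\mapsto u(t,\phi(x,t),z)$ is continuous for each $x$ and, for some constant $C$,
\[
|u(t,y)|\le C\,V_t(y)^{\beta+\gamma(T-t)} .
\]
We write
\begin{align*}
Qu(t,y,a,b)&:=\int_Y[u(t,y')-u(t,y)]\,q(dy'|t,y,a,b),\\
h_u(t,y,a,b)&:=\lambda c(t,y,a,b)\,u(t,y)+Qu(t,y,a,b).
\end{align*}

Relabel the mode $x$ at time $t$ as $\phi(x,T-t)$. This is a Borel isomorphism of $[0,T]\times S$ that preserves $S_1$ and $S_2$, and the new label is constant between jumps. Transporting the data and the strategies through it preserves the payoffs, Markov strategies, the class $\BB$ and all hypotheses of this paper. \emph{In the auxiliary results and in all proofs we therefore assume that $\phi(x,t)\equiv x$}, so that $V_t=V$.

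Call a function on $K$ \emph{locally bounded} if, for each $x$ and $R$, it is bounded on $\{|z|\le R\}$ uniformly in $(t,a,b)$. By Assumption \ref{A1}(iii), $\bar q$ and $c$ are locally bounded. So is $\int V\,dq$, because
\begin{equation}\label{qV}
\int_YV(y')\,q(dy'|t,y,a,b)\le(\rho+\bar q)V+|\nabla_zV|\,|f| .
\end{equation}
Hence $h_u$ is locally bounded whenever $|u|\le CV$. For $\theta>0$ define
\[
W_\theta(t,y):=e^{(\rho+M)(T-t)}\,V(y)^{\theta+\gamma(T-t)} .
\]

\begin{lemma}\label{super}
If $p\ge1$ and $p(\theta+\gamma T)\le1$, then $W=W_\theta^p$ satisfies
\[
\partial_tW+\nabla_zW\cdot f+p\lambda cW+QW\le0\quad\text{on }K.
\]
\end{lemma}
\begin{proof}
The exponent $\alpha=p(\theta+\gamma(T-t))$ lies in $(0,1]$. By concavity,
\[
V(y')^\alpha-V(y)^\alpha\le\alpha V(y)^{\alpha-1}[V(y')-V(y)].
\]
Assumption \ref{A1}(i) thus gives $\nabla_zW\cdot f+QW\le\alpha\rho W\le p\rho W$. Moreover $\partial_tW=-p(\rho+M+\gamma\ln V)W$. Now use Assumption \ref{A1}(ii).
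\end{proof}

The value will not be known to be absolutely continuous along trajectories. We therefore use the Feynman--Kac formula in the form of an inequality. We abbreviate $c(r,\xi_r,\mu_r,\nu_r)$ to $c_r$.

\begin{lemma}\label{FK}
Let $u$ be Borel and continuous in $(t,z)$, with $|u|\le CV$, and let $p\ge0$. Fix a pair of strategies and a history $\eta_n$. Suppose that along the generated motion
\begin{equation}\label{F}
F_t:=u(t,y_t)+\int_{T_n}^t(p\lambda cu+Qu)(r,y_r,\mu_r,\nu_r)\,dr
\end{equation}
is nonincreasing. Let $\sigma\in[T_n,T]$ be determined by $\eta_n$, and put $\tau=T_{n+1}\wedge\sigma$. Then
\[
E\Big[e^{p\lambda\int_{T_n}^\tau c_r\,dr}\,u(\tau,\xi_\tau)\,\Big|\,\eta_n\Big]\le u(T_n,Y_n).
\]
If $F$ is nondecreasing, the reverse inequality holds.
\end{lemma}
\begin{proof}
Put $\Lambda_t=\exp\int_{T_n}^t(p\lambda c-\bar q)(r,y_r,\mu_r,\nu_r)\,dr$. By \eqref{law}, the conditional expectation is
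\[
\Lambda_\sigma u(\sigma,y_\sigma)+\int_{T_n}^\sigma\Lambda_t\int_Yu(t,y')\,q(dy'|t,y_t,\mu_t,\nu_t)\,dt .
\]
The function $u(t,y_t)$ is continuous and of bounded variation. Integration by parts shows that the last expression equals $u(T_n,Y_n)+\int_{T_n}^\sigma\Lambda_t\,dF_t$.
\end{proof}

\begin{thm}\label{verif}
Suppose Assumption \ref{A1} holds. Fix $(s,y)$ and $(\pi^1,\pi^2)\in\Pi^1\times\Pi^2$.
\begin{enumerate}[(a)]
\item There are almost surely finitely many jumps, and $0<J^{\pi^1,\pi^2}(s,y)\le e^MW_\beta(s,y)$.
\item Let $u\in\BB$ with $u(T,\cdot)=e^{\lambda g}$. If $u(t,y_t)+\int_{T_n}^th_u(r,y_r,\mu_r,\nu_r)\,dr$ is nonincreasing along the motion generated by each history, then $J^{\pi^1,\pi^2}(s,y)\le u(s,y)$. If it is always nondecreasing, then $J^{\pi^1,\pi^2}(s,y)\ge u(s,y)$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) For $u=e^{\rho(T-t)}V$ and $p=0$, the function \eqref{F} is nonincreasing by Assumption \ref{A1}(i). Let $\sigma_m$ be the first time at which $V(\xi_t)\ge m$, and let $\sigma_m=T$ if there is none. On $\{T_n<\sigma_m\}$ apply Lemma \ref{FK}, with $\sigma$ the corresponding time for the generated motion. By induction,
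\[
E\,V(\xi_{T_n\wedge\sigma_m})\le e^{\rho T}V(y)\quad\text{for all }n.
\]
So $V(\xi_t)$ reaches $[m,\infty)$ with probability at most $e^{\rho T}V(y)/m$. Before $\sigma_m$ the jump intensity is bounded, so almost surely only finitely many jumps precede $\sigma_m$. Letting $m\to\infty$ proves the first assertion. The total cost is then finite almost surely, and hence $J^{\pi^1,\pi^2}(s,y)>0$.

Put $\tau_n=T_n\wedge T$. For $1\le p\le(\beta+\gamma T)^{-1}$, Lemmas \ref{super} and \ref{FK} give
\begin{equation}\label{moment}
E\Big[\Big(e^{\lambda\int_s^{\tau_n}c_r\,dr}\,W_\beta(\tau_n,\xi_{\tau_n})\Big)^p\Big]\le W_\beta(s,y)^p .
\end{equation}
Since $e^{\lambda g}\le e^MW_\beta(T,\cdot)$, the upper bound follows from Fatou's lemma with $p=1$.

(b) Let $N_n=e^{\lambda\int_s^{\tau_n}c_r\,dr}u(\tau_n,\xi_{\tau_n})$. These variables are uniformly integrable, by \eqref{moment} with $p>1$. Almost surely $\tau_n=T$ for large $n$, so $EN_n\to J^{\pi^1,\pi^2}(s,y)$. Finally $N_0=u(s,y)$, and by Lemma \ref{FK} the sequence $EN_n$ is monotone in the required direction.
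\end{proof}

\section{The existence of saddle-point equilibria}
We add the following continuity condition, which is in force throughout this section.

\begin{assumption}\label{A2}
For each $(t,x)$:
\begin{enumerate}[(i)]
\item $f$ and $c$ are continuous in $(z,a,b)$, and $g$ is continuous in $z$;
\item $\int_Yv(y')\,q(dy'|t,x,z,a,b)$ is continuous in $(z,a,b)$ for every bounded Borel function $v$ on $Y$ that is continuous in the position.
\end{enumerate}
\end{assumption}

With $L^\phi$ denoting the time derivative along $\phi$, the Shapley equation is formally
\[
L^\phi u+\min_\nu\max_\mu\big\{\nabla_zu\cdot f(t,y,\mu,\nu)+h_u(t,y,\mu,\nu)\big\}=0,\qquad u(T,\cdot)=e^{\lambda g}.
\]
We use its integral form, which requires no derivatives. For $y=(x,z)$ it reads
\begin{equation}\label{SE}
u(s,y)=\begin{cases}
\displaystyle\min_{\nu(\cdot)}\Big\{e^{\lambda g(y_T)}+\int_s^T\max_{a\in A(r,x_r)}h_u(r,y_r,a,\nu_r)\,dr\Big\},&x\in S_2,\\[3mm]
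\displaystyle\max_{\mu(\cdot)}\Big\{e^{\lambda g(y_T)}+\int_s^T\min_{b\in B(r,x_r)}h_u(r,y_r,\mu_r,b)\,dr\Big\},&x\in S_1.
\end{cases}
\end{equation}
Here $x_r=\phi(x,r-s)$, the controls $\nu_r\in P(B(r,x_r))$ and $\mu_r\in P(A(r,x_r))$ are Borel functions of $r$, and $y_r=(x_r,z_r)$ is the trajectory that the steering control produces from $(s,y)$.

We shall often use the following consequence of the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Ke}.

\smallskip\noindent
\textbf{(S)} \emph{Let $X$ be a Borel space, $E$ a compact metric space, and $D\subset X\times E$ a Borel set with nonempty compact sections. Let $F:D\to\R$ be Borel and lower semicontinuous on each section. Then the minimum of $F$ over the sections is a Borel function on $X$. The set of minimizers is Borel, has nonempty compact sections, and admits a Borel selector.}
\smallskip

\emph{We may assume that $A(t,x)\equiv A$ and $B(t,x)\equiv B$ are compact metric spaces.} To see this, embed $A$ in the Hilbert cube. Let $\iota$ be a continuous map of $\{0,1\}^{\mathbb N}$ onto the cube, and fix a Borel right inverse of $\iota$. Give $\{0,1\}^{\mathbb N}$ the metric $\sum_i3^{-i}|e_i-e'_i|$. Distinct points have distinct distances from a given point $e$, so $e$ has a unique nearest point $r(t,x,e)$ in $\iota^{-1}(A(t,x))$. This point is continuous in $e$ by compactness, and jointly Borel by (S). Thus $e\mapsto\iota(r(t,x,e))$ is a continuous map onto $A(t,x)$, and the right inverse of $\iota$ is also a right inverse of this map. Treat $B$ likewise and compose the data with these maps. Strategies can be pushed forward and lifted without changing the law of the process. The hypotheses, Markov strategies and equation \eqref{SE} are preserved.

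Call a function on $K$ \emph{regular} if it is Borel, locally bounded and continuous in $(z,a,b)$.

\begin{lemma}\label{reg}
If $u\in\BB$, then $h_u$ is regular.
\end{lemma}
\begin{proof}
Only continuity remains to be checked. We have $|u|\le CV^\alpha$ with $\alpha=\beta+\gamma T<1$. The truncation $u^{[n]}=(-n)\vee(u\wedge n)$ satisfies
\[
|u-u^{[n]}|\le n^{1-1/\alpha}|u|^{1/\alpha}\le n^{1-1/\alpha}C^{1/\alpha}V .
\]
By \eqref{qV}, $\int u^{[n]}\,dq\to\int u\,dq$ locally uniformly in $(z,a,b)$. Now apply Assumption \ref{A2}.
\end{proof}

We state the deterministic results for modes in $S_2$. Their counterparts for $S_1$ follow by interchanging the players and changing the signs of $u$, $h$ and the terminal data.

Let $\mathcal R$ be the set of Borel maps $\nu:[0,T]\to P(B)$, modulo equality almost everywhere. Its Young topology is the weakest one in which $\int_0^T\psi(r,\nu_r)\,dr$ is continuous for every bounded Borel $\psi(r,b)$ that is continuous in $b$. The space $\mathcal R$ is compact and metrizable \cite[Chapter 4]{D}. By Lebesgue differentiation, representatives $\nu_r$ can be chosen jointly Borel in $(\nu,r)$.

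An \emph{arc} is a control $\nu\in\mathcal R$ together with a solution $y_t=(x,z_t)$ of \eqref{ode} on all of $[0,T]$. For each $\nu$, exactly one arc passes through a given $(s,x,z)$. By Gronwall's inequality it satisfies
\begin{equation}\label{growth}
1+|z_t|\le(1+|z|)e^{\kappa(x)T}.
\end{equation}
The same inequality shows that, in the supremum norm, the path is continuous in $(s,z,\nu)$, and is locally Lipschitz in $(s,z)$ uniformly in $\nu$. As a limit of Picard iterates, it is Borel in $(s,x,z,\nu)$.

For a regular $h$, a fixed mode and a fixed ball of positions, put
\[
\omega_h(r,\delta):=\sup\{|h(r,x,z,a,b)-h(r,x,z',a,b)|:\ |z-z'|\le\delta,\ a\in A,\ b\in B\},
\]
where $z,z'$ range over the ball. By dominated convergence,
\begin{equation}\label{modulus}
\int_0^T\omega_h(r,\delta)\,dr\to0\quad\text{as }\delta\to0 .
\end{equation}

\begin{lemma}\label{bolza}
Let $h$ be regular, and let $G:Y\to\R$ be Borel and continuous in $z$. For $y\in S_2\times\R^d$ let $v(s,y):=\inf_{\nu\in\mathcal R}I(s,y,\nu)$, where
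\[
I(s,y,\nu):=G(y_T)+\int_s^T\max_ah(r,y_r,a,\nu_r)\,dr
\]
is computed along the arc through $(s,y)$.
\begin{enumerate}[(a)]
\item The infimum is attained, and $v$ is Borel and continuous in $(s,z)$.
\item Along every arc, $v(t,y_t)+\int_0^t\max_ah(r,y_r,a,\nu_r)\,dr$ is nondecreasing. It is constant on $[s,T]$ if and only if $\nu$ is optimal at $(s,y_s)$.
\item There are a Borel kernel $\nu^*(t,y)\in P(B)$ and a Borel family of optimal controls $\nu^{s,y}$, with paths $y^{s,y}_t$, such that $\nu^{s,y}_t=\nu^*(t,y^{s,y}_t)$ for almost every $t\in[s,T]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $I$ is Borel. By (S), it is the supremum over Borel maps $r\mapsto a_r$ of $G(y_T)+\int_s^Th(r,y_r,a_r,\nu_r)\,dr$. Each of these expressions is continuous in $\nu$, by \eqref{modulus} and the definition of the Young topology. So $I$ is lower semicontinuous in $\nu$, and (S) applies. By \eqref{modulus}, $I$ is also continuous in $(s,z)$ uniformly in $\nu$. Hence $v$ is continuous in $(s,z)$.

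(b) Follow $\nu$ on $[s,t]$, and then use a control that is optimal at $(t,y_t)$. This gives the monotonicity. The values at times $s$ and $T$ agree exactly when $v(s,y_s)=I(s,y_s,\nu)$.

(c) Let $(\psi_j)_{j\ge1}$ be dense in $C([0,T]\times B)$, and put $I_j(s,\nu)=\int_s^T\psi_j(r,\nu_r)\,dr$. Let $O_0(s,y)$ be the set of optimal controls, and let $O_j(s,y)$ be the set of minimizers of $I_j(s,\cdot)$ over $O_{j-1}(s,y)$. By (S), these sets and their intersection $O_\infty(s,y)$ are nonempty and compact, and have Borel graphs. Any two elements of $O_\infty(s,y)$ agree almost everywhere on $[s,T]$. Let $\nu^{s,y}$ be a Borel selector of $O_\infty$.

Take $\nu\in O_j(s,y)$, $t\ge s$ and $\nu'\in O_j(t,y_t)$. Let $\nu''$ equal $\nu$ before $t$ and $\nu'$ after $t$. We claim that
\[
\nu\in O_j(t,y_t)\quad\text{and}\quad\nu''\in O_j(s,y).
\]
For $j=0$ this follows from (b). Suppose that it holds for $j-1$. Then $\nu''\in O_{j-1}(s,y)$, so $I_j(s,\nu)\le I_j(s,\nu'')$, that is, $I_j(t,\nu)\le I_j(t,\nu')$. Since $\nu\in O_{j-1}(t,y_t)$, equality holds. This proves both assertions for $j$.

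Consequently $\nu^{t,y^{s,y}_t}=\nu^{s,y}$ almost everywhere on $[t,T]$, for every $t\ge s$. Define
\[
\nu^*(t,y):=\lim_{n\to\infty}n\int_t^{t+1/n}\nu^{t,y}_r\,dr
\]
when $t<T$ and the weak limit exists. Otherwise let $\nu^*(t,y)$ be a fixed measure. Lebesgue's differentiation theorem gives (c).
\end{proof}

We first solve a truncated equation with bounded rates. Put $\chi_m:=\min\{1,(m+1-V)^+\}$ for $m\in\mathbb N$, and $\chi_\infty\equiv1$. We say that $u\in\BB$ is a \emph{solution of level $m$} if it satisfies \eqref{SE} with $f$, $h_u$ and $e^{\lambda g}$ replaced by $\chi_mf$, $\chi_mh_u$ and $u(T,\cdot)$. The drift $\chi_mf$ has the growth, Lipschitz and continuity properties of $f$, so Lemma \ref{bolza} applies to it.

\begin{proposition}\label{bounded}
For each $m\in\mathbb N$ there is a bounded solution $u_m$ of level $m$ with $u_m(T,\cdot)=\chi_me^{\lambda g}$.
\end{proposition}
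\begin{proof}
Let $C_m\ge1$ bound $\lambda|c|+2\bar q$ on $\{V\le m+1\}$. The bounded members of $\BB$ form a Banach space under the norm $\|u\|=\sup e^{-2C_m(T-t)}|u(t,y)|$. Let $\Gamma u$ be the right side of \eqref{SE} with data $\chi_mf$, $\chi_mh_u$ and $\chi_me^{\lambda g}$. By Lemmas \ref{reg} and \ref{bolza}, $\Gamma$ maps this space into itself. Moreover
\[
|\Gamma u-\Gamma u'|(s,y)\le C_m\|u-u'\|\int_s^Te^{2C_m(T-r)}\,dr\le\tfrac12e^{2C_m(T-s)}\|u-u'\| .
\]
Hence $\Gamma$ has a fixed point.
\end{proof}

\begin{proposition}\label{compare}
Let $u,u'$ be solutions of levels $m,m'\le\infty$. Let $\varepsilon>0$ and $0<\theta<1-\gamma T$, and let $n\in\mathbb N$ be such that $\chi_m=\chi_{m'}$ on $\{V\le n\}$. If $u-u'\le\varepsilon W_\theta$ at time $T$ and on $[0,T]\times\{V\ge n\}$, then this inequality holds everywhere.
\end{proposition}
\begin{proof}
Put $D=u-u'-\varepsilon W_\theta$ and $\bar D(s)=\sup\{D^+(r,y):r\ge s,\ y\in Y\}$. This function is nonincreasing. It is finite because $u$ and $u'$ are bounded on $\{V\le n\}$.

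Suppose that $D(s,y)>0$ and $x\in S_2$. Follow an arc of level $m'$ that is optimal for $u'$ at $(s,y)$, up to the first time $\tau\le T$ at which $D(\tau,y_\tau)\le0$. Before $\tau$ we have $V(y_r)<n$, so on $[s,\tau]$ the arc is also an arc of level $m$. Choose a Borel maximizer $a_r$ of $h_u(r,y_r,\cdot,\nu_r)$. For a function $w$ write
\[
[w]:=w(\tau,y_\tau)-w(s,y)+\int_s^\tau\chi_m(y_r)\,h_w(r,y_r,a_r,\nu_r)\,dr .
\]
Lemma \ref{bolza}(b) gives $[u]\ge0$ and $[u']\le0$. Since $\partial_tW_\theta\le0$, Lemma \ref{super} gives
\[
\partial_tW_\theta+\chi_m(\nabla_zW_\theta\cdot f+h_{W_\theta})\le0,
\]
and so $[W_\theta]\le0$. By linearity $[D]\ge0$. At points where $D>0$ we have $h_D\le(\lambda|c|+\bar q)\bar D(r)$. With $C_n$ as in the preceding proof, it follows that
\[
D(s,y)\le C_n\int_s^T\bar D(r)\,dr .
\]
If $x\in S_1$, follow an arc that is optimal for $u$ and choose $b_r$ minimizing $h_{u'}(r,y_r,\mu_r,\cdot)$. The same three inequalities hold, and so does the last estimate. Thus $\bar D(s)\le C_n\int_s^T\bar D(r)\,dr$ for all $s$, and $\bar D=0$ by Gronwall's inequality.
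\end{proof}

\begin{thm}\label{shapley}
Under Assumptions \ref{A1} and \ref{A2}, equation \eqref{SE} has exactly one solution $\varphi$ in $\BB$.
\end{thm}
\begin{proof}
The zero function is a solution of every level, $u_m$ is bounded, and $W_\beta\ge V^\beta$. Apply Proposition \ref{compare} to $u_m$ and $0$, in both orders, with $\theta=\beta$, $\varepsilon=e^M$ and $n$ large. This gives $|u_m|\le e^MW_\beta$.

Fix $\theta\in(\beta,1-\gamma T)$. Let $u,u'$ be solutions of levels at least $n$ that agree at time $T$ on $\{V\le n\}$ and satisfy $|u|,|u'|\le CW_\beta$. Since $W_\beta\le n^{\beta-\theta}W_\theta$ on $\{V\ge n\}$, Proposition \ref{compare} gives
\begin{equation}\label{cauchy}
|u-u'|\le2Cn^{\beta-\theta}W_\theta .
\end{equation}
For two solutions of \eqref{SE} this holds for every $n$, which proves uniqueness.

By \eqref{cauchy}, $u_m/W_\theta$ converges uniformly, so $\varphi=\lim_mu_m$ belongs to $\BB$. Fix $(s,y)$. By \eqref{growth}, all arcs through $(s,y)$, of all levels, stay in one ball. On this ball, in the given mode, $\chi_m=1$ for large $m$. By \eqref{qV}, $h_{u_m}\to h_\varphi$ uniformly there. We may therefore pass to the limit in the equation for $u_m(s,y)$, and $\varphi$ satisfies \eqref{SE}. The extrema are attained by Lemma \ref{bolza}.
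\end{proof}

We turn to the player who does not steer. In the next two propositions, $h$ is regular and $u$ is any Borel function on $[0,T]\times S_2\times\R^d$, continuous in $(t,z)$, such that
\begin{equation}\label{sub}
t\mapsto u(t,y_t)+\int_0^t\max_ah(r,y_r,a,\nu_r)\,dr\ \text{ is nondecreasing along every arc.}
\end{equation}
The maximizing action in \eqref{sub} depends on the current control of the opponent. We have to replace it by a mixed action that depends only on $(r,y_r)$. For a Borel map $\mu:[0,T]\times\R^d\to P(A)$, define
\begin{equation}\label{defect}
\Delta_R(x,\mu):=\sup\Big\{u(s,y_s)-u(t,y_t)-\int_s^th(r,y_r,\mu(r,z_r),\nu_r)\,dr\Big\}.
\end{equation}
The supremum is over $0\le s\le t\le T$ and over all arcs in mode $x$ with $|z_0|\le R$. We metrize $P(A)$ by the bounded Lipschitz metric $\varrho$. Fix a sequence $(\mu^{(j)})_{j\ge1}$ that is dense in $C([0,T]\times\R^d;P(A))$ for locally uniform convergence.

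\begin{proposition}\label{approx}
Suppose \eqref{sub} holds. Then each $\Delta_R(\cdot,\mu^{(j)})$ is Borel, and $\inf_j\Delta_R(x,\mu^{(j)})=0$ for all $x\in S_2$ and $R>0$.
\end{proposition}
\begin{proof}
For continuous $\mu$, the expression in braces in \eqref{defect} is Borel in $x$ and continuous in $(s,t,z_0,\nu)$. The supremum may thus be taken over a fixed countable set, and it is Borel in $x$.

Now fix $x$ and $R$, and omit $x$ from the notation. Choose $R_1$ so that all arcs with $|z_0|\le R$ satisfy $|z_t|\le R_1$. Put $D_i=\{|z|\le R_1+i\}$ for $i=0,1,2$. We shall use the fact that
\begin{equation}\label{cont}
\sup_{z\in D_0}\varrho(\mu_n(t,z),\mu(t,z))\to0\ \text{ for a.e. }t\quad\Longrightarrow\quad\Delta_R(\mu_n)\to\Delta_R(\mu).
\end{equation}
It follows from dominated convergence, since $\{h(t,z,\cdot,b):z\in D_0,\ b\in B\}$ is compact in $C(A)$ for each $t$. By \eqref{cont}, it suffices to find continuous maps $\mu$ with $\Delta_R(\mu)$ arbitrarily small.

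\emph{Step 1: a Borel feedback.} On $[0,T]\times D_2$, let $C$ bound $|u|$, let $\omega$ be a modulus of continuity of $u$, and let $L$ be a Lipschitz constant of $f$ in $z$. Take $\alpha\in(0,1)$ so small that $\delta:=2\sqrt{C\alpha}\le1/2$. For $z\in D_1$ put
\[
U(t,z):=\min_{w\in D_2}\Big\{u(t,w)+\frac{|z-w|^2}{2\alpha}\Big\}.
\]
Let $w=w(t,z)$ be a Borel minimizer, and put $p=p(t,z):=(z-w)/\alpha$. Comparison with the choice $w=z$ gives
\begin{equation}\label{infconv}
|z-w|\le\delta,\qquad\frac{|z-w|^2}{2\alpha}\le\omega(\delta),\qquad|U-u|\le\omega(\delta).
\end{equation}
By the minimax theorem for continuous functions on $A\times B$ \cite{Fan} and by (S), there is a Borel map $\mu^0:[0,T]\times D_1\to P(A)$ such that
\begin{multline}\label{minimax}
\min_{\nu\in P(B)}\big\{p\cdot f(t,w,\nu)+\max_ah(t,w,a,\nu)\big\}\\
=\min_{b\in B}\big\{p\cdot f(t,w,b)+h(t,w,\mu^0(t,z),b)\big\}.
\end{multline}

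\emph{Step 2: this feedback tolerates small shifts.} Take an arc $(z_t,\nu_t)$ with $|z_0|\le R$, and a vector $e$ with $|e|\le\alpha^2$. Put $\tilde z_t=z_t+e$ and $\Psi(t)=U(t,\tilde z_t)$.

Fix $t$, and write $w=w(t,\tilde z_t)$ and $p=p(t,\tilde z_t)$. For $\nu\in P(B)$, let $(w_r)$ be the arc with constant control $\nu$ and $w_t=w$. Since $|w|\le R_1+3/2$, this arc stays in $D_2$ on $[s,t]$ whenever $t-s$ is smaller than a fixed positive number. Use $w_s$ as a competitor in the definition of $U(s,\tilde z_s)$, and apply \eqref{sub} to $(w_r)$. We obtain
\begin{equation}\label{back}
\Psi(t)-\Psi(s)\ge\frac{|\tilde z_t-w|^2-|\tilde z_s-w_s|^2}{2\alpha}-\int_s^t\max_ah(r,w_r,a,\nu)\,dr .
\end{equation}
The right side is at least $-C'(t-s)$, with $C'$ independent of $s$ and $t$. So $\Psi(t)+C't$ is nondecreasing. In particular $\Psi$ is differentiable almost everywhere, and $\Psi(t)-\Psi(s)\ge\int_s^t\Psi'(r)\,dr$ for all $s\le t$.

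The map $r\mapsto(f(r,\cdot),h(r,\cdot))$ is bounded and measurable with values in the separable Banach space $C(D_2\times A\times B;\R^{d+1})$. Almost every $t$ is a Lebesgue point of this map at which $\Psi'(t)$ exists and $\dot z_t=f(t,z_t,\nu_t)$. At such a point, divide \eqref{back} by $t-s$ and let $s\uparrow t$. For every $\nu\in P(B)$ this gives
\[
\Psi'(t)\ge p\cdot f(t,z_t,\nu_t)-p\cdot f(t,w,\nu)-\max_ah(t,w,a,\nu).
\]
Maximizing over $\nu$ and using \eqref{minimax}, we get
\[
\Psi'(t)\ge p\cdot[f(t,z_t,\nu_t)-f(t,w,\nu_t)]-h(t,w,\mu^0(t,\tilde z_t),\nu_t).
\]
By \eqref{infconv}, we have $|z_t-w|\le\delta+\alpha^2$ and
\[
|p|\,|z_t-w|\le\frac{|\tilde z_t-w|^2}{\alpha}+\alpha|\tilde z_t-w|\le2\omega(\delta)+\alpha .
\]
Also $|\Psi(t)-u(t,z_t)|\le\omega(\delta)+\omega(\alpha^2)$. Integration now gives, for all $s\le t$,
\begin{equation}\label{shift}
u(s,z_s)-u(t,z_t)-\int_s^th(r,z_r,\mu^0(r,z_r+e),\nu_r)\,dr\le\varepsilon(\alpha),
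\end{equation}
where
\[
\varepsilon(\alpha):=2\omega(\delta)+2\omega(\alpha^2)+TL(2\omega(\delta)+\alpha)+\int_0^T\omega_h(r,\delta+\alpha^2)\,dr .
\]
This bound does not depend on the arc or on $e$, and it tends to $0$ with $\alpha$.

\emph{Step 3: averaging.} For $z\in D_0$, let $\mu^1(t,z)$ be the mean of $\mu^0(t,z+e)$ over the ball $|e|\le\alpha^2$. Since \eqref{shift} is affine in the mixed action, $\Delta_R(\mu^1)\le\varepsilon(\alpha)$. The map $\mu^1$ is Lipschitz in $z$ for the total variation norm, uniformly in $t$. Hence
\[
\mu^1_n(t,z):=n\int_t^{t+1/n}\mu^1(r\wedge T,z)\,dr
\]
is continuous on $[0,T]\times D_0$. Extend these maps to all $z$ by projection onto $D_0$. For almost every $t$, Lebesgue differentiation gives $\mu^1_n(t,z)\to\mu^1(t,z)$ for a countable dense set of $z$. The common Lipschitz bound makes the convergence uniform on $D_0$. By \eqref{cont}, $\lim_n\Delta_R(\mu^1_n)\le\varepsilon(\alpha)$. Let $\alpha\to0$.
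\end{proof}

These feedbacks need not have a pointwise convergent subsequence, and a weak limit would be defined only almost everywhere. The next result produces a limit that is valid along every arc.

\begin{proposition}\label{exact}
Suppose \eqref{sub} holds. Then there is a Borel map $\mu^*:[0,T]\times S_2\times\R^d\to P(A)$ such that
\[
t\mapsto u(t,y_t)+\int_0^th(r,y_r,\mu^*(r,y_r),\nu_r)\,dr
\]
is nondecreasing along every arc.
\end{proposition}
\begin{proof}
\emph{Step 1: construction.} Put $R_k(x)=\lceil\kappa(x)(1+k)e^{\kappa(x)T}\rceil$. By \eqref{growth}, this integer bounds both $|z_t|$ and $|\dot z_t|$ on arcs in mode $x$ with $|z_0|\le k$. Starting from $n_0=0$, define integers $j_k=j_k(x)$ and $n_k=n_k(x)$ recursively. Let $j_k$ be the least index such that
\begin{equation}\label{jk}
\Delta_k(x,\mu^{(j_k)})\le\frac{2^{-n_{k-1}}T}{k}.
\end{equation}
It exists by Proposition \ref{approx}. Then let $n_k$ be the least integer greater than $n_{k-1}$ such that
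\begin{equation}\label{nk}
\varrho\big(\mu^{(j_k)}(t,z),\mu^{(j_k)}(t',z')\big)\le\frac1k
\end{equation}
whenever $|t-t'|\le2^{-n_k}T$, $|z|,|z'|\le R_k(x)$ and $|z-z'|\le R_k(x)2^{-n_k}T$. It exists by uniform continuity, and it is a function of the integers $k,j_k,n_{k-1},R_k(x)$. By induction, $j_k$ and $n_k$ are Borel in $x$. Put
\[
\bar\mu_N(t,x,z):=\frac1N\sum_{k=1}^N\mu^{(j_k(x))}(t,z).
\]
The set $\{(t,y,\mu):\liminf_N\varrho(\bar\mu_N(t,y),\mu)=0\}$ is Borel and has nonempty compact sections. Let $\mu^*$ be a Borel selector. Thus $\mu^*(t,y)$ is a cluster point of $(\bar\mu_N(t,y))_N$ for every $(t,y)$.

\emph{Step 2: a law of large numbers along an arc.} Fix any arc and put $m_k(t)=\mu^{(j_k)}(t,z_t)$. Regard $[0,T)$ with normalized Lebesgue measure as a probability space. Let $E_k$ be the conditional expectation with respect to its partition into $2^{n_k}$ equal intervals.

Let $\psi\in C(A)$, and write $\langle m,\psi\rangle=\int\psi\,dm$. By \eqref{nk}, $\langle m_k-E_km_k,\psi\rangle\to0$ uniformly in $t$. The functions $d_k=\langle E_km_k-E_{k-1}m_k,\psi\rangle$ are uniformly bounded martingale differences. So the $L^2$-bounded martingale $\sum_{k\le N}d_k/k$ converges almost everywhere. By Kronecker's lemma, $N^{-1}\sum_{k\le N}d_k\to0$ almost everywhere. Using a countable dense subset of $C(A)$, we find a single null set of times outside which
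\begin{equation}\label{lln}
\frac1N\sum_{k=1}^N\langle m_k(t)-E_{k-1}m_k(t),\psi\rangle\to0\quad\text{for all }\psi\in C(A).
\end{equation}

\emph{Step 3: conclusion.} Put $\Theta(t)=u(t,y_t)$ and $\ell(t)=h(t,y_t,\cdot,\nu_t)\in C(A)$. The map $\ell$ is bounded and measurable. By \eqref{sub}, $\Theta(t)+Ct$ is nondecreasing for some $C$. Consider a time $t$ at which \eqref{lln} holds, $\Theta$ is differentiable, and $\ell$ has a Lebesgue point. Almost every $t$ qualifies.

Let $I_k=[s_k,t_k)$ be the interval of length $2^{-n_{k-1}}T$ that contains $t$ in the partition defining $E_{k-1}$. For $k\ge|z_0|$, inequality \eqref{jk} gives
\begin{align*}
\langle E_{k-1}m_k(t),\ell(t)\rangle
&\ge\frac1{|I_k|}\int_{I_k}\langle m_k(r),\ell(r)\rangle\,dr-\frac1{|I_k|}\int_{I_k}\|\ell(r)-\ell(t)\|_\infty\,dr\\
&\ge-\frac{\Theta(t_k)-\Theta(s_k)}{t_k-s_k}-\frac1k-\frac1{|I_k|}\int_{I_k}\|\ell(r)-\ell(t)\|_\infty\,dr .
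\end{align*}
The last line tends to $-\Theta'(t)$. Applying \eqref{lln} with $\psi=\ell(t)$, we obtain
\[
\liminf_{N\to\infty}\langle\bar\mu_N(t,y_t),\ell(t)\rangle\ge-\Theta'(t).
\]
Since $\ell(t)$ is continuous on $A$, every cluster point obeys this bound. Hence
\[
\Theta'(t)+h(t,y_t,\mu^*(t,y_t),\nu_t)\ge0\quad\text{for almost every }t.
\]
Finally, $\Theta(t)-\Theta(s)\ge\int_s^t\Theta'(r)\,dr$ for $s\le t$, because $\Theta(t)+Ct$ is nondecreasing. This proves the assertion.
\end{proof}

We can now prove the main result, which we state in the original coordinates.

\begin{thm}\label{main}
Let $\mathbb M$ be a model as in Section 2, with any $d\ge0$ and with one steering player in each mode. Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[(a)]
\item The Shapley equation \eqref{SE} has a unique solution $\varphi\in\BB$, and $\varphi>0$.
\item There are Markov strategies $\pi^{*1}\in\Pi^1$ and $\pi^{*2}\in\Pi^2$ such that
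\[
J^{\pi^1,\pi^{*2}}(s,y)\le\varphi(s,y)\le J^{\pi^{*1},\pi^2}(s,y)
\]
for all $(s,y)\in[0,T]\times Y$, $\pi^1\in\Pi^1$ and $\pi^2\in\Pi^2$.
\item The game has the value $\lambda^{-1}\ln\varphi$, and $(\pi^{*1},\pi^{*2})$ is a saddle-point equilibrium.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{shapley} gives existence and uniqueness of $\varphi$. On $S_2$, $\varphi$ is the function $v$ of Lemma \ref{bolza} for $h=h_\varphi$ and $G=e^{\lambda g}$. In particular, \eqref{sub} holds for $u=\varphi$ and $h=h_\varphi$. Take $\nu^*$ and $y^{s,y}$ from Lemma \ref{bolza}(c), and $\mu^*$ from Proposition \ref{exact}. For histories with $X_n\in S_2$ define
\[
\pi^{*1}_n(\cdot|\eta_n,\zeta,t):=\mu^*(t,X_n,\zeta(t)),\qquad
\pi^{*2}_n(\cdot|\eta_n,t):=\nu^*(t,y^{T_n,Y_n}_t).
\]
The second control equals $\nu^{T_n,Y_n}$ almost everywhere, so it generates the path $y^{T_n,Y_n}$. Thus the two controls are $\mu^*(t,\xi_t)$ and $\nu^*(t,\xi_t)$, whatever the opponent does. For $X_n\in S_1$ use the same construction with the players interchanged and with $-\varphi$, $-h_\varphi$ in place of $\varphi$, $h_\varphi$. The resulting strategies are Markov.

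For a history with $X_n\in S_2$, consider
\[
F_t=\varphi(t,y_t)+\int_{T_n}^th_\varphi(r,y_r,\mu_r,\nu_r)\,dr .
\]
Under $(\pi^{*1},\pi^2)$, the generated path and the control of player 2 are the restriction of an arc to $[T_n,T]$. So $F$ is nondecreasing by Proposition \ref{exact}. Under $(\pi^1,\pi^{*2})$ the arc is optimal, and Lemma \ref{bolza}(b) gives
\[
F_t=\varphi(T_n,Y_n)+\int_{T_n}^t\Big[h_\varphi(r,y_r,\mu_r,\nu_r)-\max_ah_\varphi(r,y_r,a,\nu_r)\Big]dr,
\]
which is nonincreasing. By symmetry, the same two conclusions hold when $X_n\in S_1$. Theorem \ref{verif}(b) now gives (b). In particular $\varphi=J^{\pi^{*1},\pi^{*2}}$, which is positive by Theorem \ref{verif}(a). Taking logarithms gives (c).
\end{proof}

\begin{remark}[The uncontrolled flow]
Let $d=0$. By (S) and the minimax theorem, the extrema in \eqref{SE} may be taken under the integral sign. The equation then says that $u$ is absolutely continuous along $\phi$ and that, almost everywhere along each flow line,
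\[
L^\phi u+\min_\nu\max_\mu h_u(t,x,\mu,\nu)=0,\qquad u(T,\cdot)=e^{\lambda g}.
\]
This is the Shapley equation of \cite{G}, our $q$ being the off-diagonal part of the signed kernel used there. Continuity of that kernel in the actions is understood setwise, and Assumption \ref{A2} then follows from \cite[Assumption 4.1]{G}.

The hypotheses of \cite{G} include $\lambda\le1$, a drift inequality for $V$, and the bounds $\bar q\le CV_t$, $e^{2(T+1)|c|}\le CV_t$ and $e^{2(T+1)|g|}\le CV$. These alone give Assumption \ref{A1} with $\beta=\gamma=1/(2(T+1))$. So the value and the Markov saddle point exist without the second Lyapunov function of \cite{G}, and without continuity of $\int V_t\,dq$ in the actions.

That second function, which we denote by $\widehat V$, satisfies $V^2\le C\widehat V$, and $\widehat V^2$ obeys a drift inequality. When it is available, Assumption \ref{A1} also holds for $\widehat V^2$, with $\beta=1/4$ and $\gamma=1/(8(T+1))$. The corresponding class $\BB$ contains the uniqueness class of \cite{G}. The solution $\varphi$ lies in the latter class, because $|\varphi|\le CV_t$ and $|h_\varphi|\le CV_t^2$. Hence the uniqueness statement of \cite[Theorem 4.2]{G} is recovered too.
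\end{remark}

\begin{remark}[Examples]\label{sharp}
In each example there is one mode, $d=1$ and $g=0$.
\begin{enumerate}[(i)]
\item \emph{A production game.} Let $A=B=[0,1]$. Player 2 produces at rate $f=b$, and player 1 chooses the size $a$ of the demands. Thus $q=k(a,b)\delta_{z-a}$, with $k\ge0$ continuous. Let $c=|z|+r(a,b)$, with $r$ continuous. The assumptions hold for all $\lambda$ and $T$, with $V=\exp(2\lambda T\sqrt{1+z^2})$, $\beta=1/4$ and $\gamma=1/(2T)$.

\item \emph{Optimal feedbacks may have to be discontinuous.} Let $A=B=[-1,1]$, $f=b$, $q=0$, $c=az-|z|$ and $V=1+z^2$, and start at $(0,0)$. The value is $0$, since $c\le0$ and player 1 can play $a=\operatorname{sgn}z$. If player 1 does not observe the position, the payoffs along the two paths $z_t=\pm t$ have average $-T^2/2$. A continuous optimal feedback would need mean action $\operatorname{sgn}z$ on $\{0<|z|<t\}$, which is impossible. So the limit taken in Proposition \ref{exact} cannot in general be continuous.

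\item \emph{Optimal Markov strategies can fail to exist if both players steer at once.} Let $A=B=[-1,1]$, $f=a+b$, $q=0$, $c=|z|\wedge1$ and $V=1+z^2$, and start at $(0,0)$. All hypotheses hold, except that $f$ depends on both actions. The Lipschitz feedback $b=-\max\{-1,\min\{1,z/\varepsilon\}\}$ keeps $|z_t|\le\varepsilon$ against every control of player 1. So player 2 can hold the cost to at most $\varepsilon T$ for each $\varepsilon>0$. An optimal Markov kernel would therefore have to make $z\equiv0$ a solution of the state equation against both $a\equiv1$ and $a\equiv-1$. Its mean action at $(t,0)$ would then equal both $-1$ and $1$ for almost every $t$. Thus no Markov kernel of player 2 is optimal, however the Carath\'eodory solutions are selected.
\end{enumerate}
\end{remark}

\end{document}
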